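# A Sharp Detection Threshold for DeepWalk and the Cost of Degree Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** DeepWalk implicitly factorizes the entrywise logarithm of a random-walk co-occurrence matrix. We ask whether this factorization finds the two communities of a stochastic block model down to the Kesten–Stigum threshold. The existing argument for this replaces the logarithm by a linear function, and the existing proofs need a signal-to-noise ratio that diverges. We give a positive answer for every fixed window $T$ and all average degrees from polylogarithmic upward, outside narrow ranges around $n^{1/t}$, $t\le T$. We also compute the exact correlation between the embedding and the labels. Up to a perturbation of bounded rank, the DeepWalk matrix turns out to be an explicit combination of at most two Chebyshev polynomials in the centered adjacency matrix. The perturbation matters: in sparse graphs, degree noise outranks the communities, and the usual two-dimensional embedding fails at every fixed signal-to-noise ratio.

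## 1 Introduction

DeepWalk [16] and node2vec [9] are standard tools for turning the nodes of a graph into vectors. They record how often two nodes occur near each other along random walks, and fit inner products to the logarithms of these frequencies. In experiments they find communities almost as well as belief propagation does [13].

Theory has not accounted for this performance. The walk frequencies are strongly dependent, they range over many orders of magnitude, and an entrywise logarithm does not respect eigenvectors. Kojaku et al. [13] predicted that the embedding is informative down to the information-theoretic limit. Barot, Bhamidi and Dhara [2], on the other hand, gave evidence that it fails on sparse graphs even for strong communities.

We determine the threshold. Our starting point is the method that Vinas and Amini [19] used for graph neural networks: expand a moment into sequences of overlapping walks, and identify the few overlap types that dominate. We show that the method survives the logarithm.

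### 1.1 DeepWalk as a Matrix Factorization

Let $A$ be the adjacency matrix of a graph on $[n]$, with degrees $d_x$, degree matrix $D$ and volume $\mathrm{vol}=\sum_x d_x$. For a window $T\ge1$, put
$$Q=\frac{\mathrm{vol}}{T}\sum_{t=1}^T (D^{-1}A)^tD^{-1}.\tag{1}$$
With $b\ge 1$ negative samples, DeepWalk, and node2vec with its default parameters, implicitly factorize the entrywise logarithm of $Q/b$ [14, 17]. Two versions are in use:
$$M^{0}_{xy}=\log(Q_{xy}/b)\quad(\text{with }\log 0:=0),\qquad M^{+}_{xy}=\log\max\{Q_{xy}/b,\,1\}.$$
The first is studied in [2, 13, 21]. The second is the NetMF matrix of [17]. We write $M$ for either one.

The $k$-dimensional embedding consists of the $k$ eigenvectors of $M$ whose eigenvalues are largest in modulus. Let $\Pi_k$ be the projection onto their span. For labels $\sigma\in\{\pm1\}^n$, set $u=\sigma/\sqrt n$. We measure performance by $\|\Pi_ku\|^2$, the fraction of the label vector that is explained by linear regression on the embedding.

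### 1.2 SBM and Noise Decompositions

The labels $\sigma_x$ are independent and uniform. Given the labels, the edges are independent, with
$$\mathbb P(A_{xy}=1\mid\sigma)=p\Big(1+\frac{\lambda\,\sigma_x\sigma_y}{\sqrt d}\Big),\qquad p=\frac dn,\quad x\neq y.$$
The Kesten–Stigum threshold is $\lambda=1$. When $d\to\infty$, $p\to0$ and $\lambda\le1$, no estimator has nonvanishing correlation with $\sigma$ [6].

**Effect of the logarithm.** If $x$ and $y$ are at distance $t\le T$ and $d^t\ll n$, then $Q_{xy}\asymp n/d^t$. So the largest entries of $Q$ sit on the edges. After the logarithm, all these entries have order $\log n$. The pairs at the largest such distance then dominate, because they are the most numerous.

**Walk decomposition.** Taylor expansion turns $M_{xy}$ into a sum over sequences of walks from $x$ to $y$. Centering the edge variables splits each sequence into its subgraphs. The subgraphs that connect $x$ to $y$ behave like noise matrices of full rank, and at most two of them matter. The others give a matrix of bounded rank. That matrix contains the noise in the first and last edges of the walks, which is the graph noise found to be dominant in [19].

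### 1.3 Paper Overview

**Technical contributions.** The analysis has three main ingredients:

- an overlap inequality for the planted model, which controls all the moments we need;
- a classification of the dominant terms among walk sequences with two fixed endpoints;
- a proof that the bounded-rank noise, although much larger than the signal, does not disturb it.

Section 2 states the results and compares them with earlier work. Section 3 studies a polynomial proxy for $M$. Section 4 bounds the difference between $M$ and the proxy. Three proofs are deferred to the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathsf s_j$ for the $j$th largest singular value. The all-ones vector is $\mathbf 1$, and $K_n$ is the complete graph on $[n]$. Constants in $O(\cdot)$ and $\lesssim$ do not depend on $n$. "Whp" means with probability tending to one. The Chebyshev polynomials are $U_0=1$, $U_1=x$ and $U_{j+1}=xU_j-U_{j-1}$.

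## 2 Main result

Fix $T$, $b\geq 1$, $\lambda\ge0$ and $\epsilon\in(0,1)$. With $C_0=C_0(T,\epsilon)$ sufficiently large, we assume:

**(A1)** $(\log n)^{C_0}\le d\le n$.

**(A2)** For every $t\in[T]$, the ratio $d^t/n$ lies outside $(d^{-\epsilon},d^{\epsilon})$.

These assumptions cover all $(\log n)^{C_0}\le d\le n^{1/(T+1)}$. For suitable $\epsilon$, they also cover $d=n^a$ for every $a\in(0,1)\setminus\{1/2,\dots,1/T\}$.

Put $s=\max\{t\le T:d^t\le n\}$ and $\eta=d^{-\epsilon}$. Then
$$1/d\le\eta,\qquad d^s/n\le\eta,\qquad\text{and}\qquad n/d^{s+1}\le\eta\ \text{ if } s<T.\tag{2}$$
It follows that $d^s/n\le n^{-\epsilon/(s+\epsilon)}$, so $\log(n/d^s)\asymp\log n$.

We say that we are in *Case II* if $M=M^0$ and $s<T$, and in *Case I* otherwise. By passing to subsequences, we may assume in the proofs that $s$ does not depend on $n$.

### 2.1 Informal statement

**Theorem 1 (Informal).** *An embedding of sufficiently large constant dimension explains a fraction $1-\lambda^{-2}$ of the label vector if $\lambda>1$, and a vanishing fraction if $\lambda\le1$. In Case I with $s\ge3$, the two-dimensional embedding explains a vanishing fraction for every $\lambda$.*

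The value $1-\lambda^{-2}$ is the one attained by the top eigenvector of a spiked Wigner matrix [3]. Thus the window changes the spectrum of $M$ and the dimension that is needed, but it changes neither the threshold nor the limiting correlation.

### 2.2 Formal statement

Let $W=A-p(\mathbf 1\mathbf 1^\top-I)$ and $X=W/\sqrt d$. The proxy for $M$ is
$$H=\alpha\,U_s(X)+\beta\,U_{s+1}(X),\qquad \alpha=d^{s/2}\log\frac n{d^s},\qquad \beta=\begin{cases}0&\text{in Case I},\\[2pt] \dfrac{n}{(T-s)\,d^{(s+1)/2}}&\text{in Case II.}\end{cases}$$
Its scale is $\Gamma=\alpha+\beta$. Let $\varrho(\lambda)=1-\lambda^{-2}$ for $\lambda>1$, and $\varrho(\lambda)=0$ otherwise.

**Signal bounds.** The first component describes $X$. It takes the familiar form for a spiked Wigner matrix.

**Theorem 2 (Signal proxy).** *For every $\delta>0$, whp $\|X\|\le3+\lambda$ and at most one eigenvalue of $X$ lies outside $[-2-\delta,2+\delta]$. The empirical spectral distribution of $X$ converges in probability to the semicircle law. The spectral measure of $X$ at $u$ converges in probability to*
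$$\nu_\lambda(dx)=\frac{\sqrt{4-x^2}}{2\pi(1-\lambda x+\lambda^2)}\,1_{[-2,2]}\,dx+\varrho(\lambda)\,\delta_{\lambda+1/\lambda}.$$

**Noise bounds.** The next two components carry most of the work.

**Theorem 3 (Noise upper bound).** *There is $K_0=K_0(T,\epsilon)$ for which the following hold.*

*(a) $\mathsf s_{K_0+1}(M-H)=o_P(\Gamma)$.*

*(b) For each fixed $j\ge0$ there is a vector $u_j$ with $\|u_j-U_j(X)u\|=o_P(1)$ and $\|(M-H)u_j\|=o_P(\Gamma)$.*

**Theorem 4 (Noise lower bound).** *In Case I with $s\ge3$, there is $c>0$ such that whp $M$ has an eigenvalue above $c\,d^s\log n$ and an eigenvalue below $-c\,d^{s-1}/\log n$.*

Together they give the precise form of Theorem 1.

**Theorem 5 (Main result).** *Assume (A1)–(A2).*

*(a) For every sequence $k$ with $K_0<k=o(n)$, we have $\|\Pi_ku\|^2\to\varrho(\lambda)$ in probability.*

*(b) In Case I with $s\ge3$, we have $\|\Pi_2u\|^2\to0$ in probability.*

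*Proof.* Along a subsequence, $\alpha/\Gamma\to a\in[0,1]$. Put $q=aU_s+(1-a)U_{s+1}$ and $\rho=q(2)$. Then $\|H/\Gamma-q(X)\|=o_P(1)$. Moreover $|q|\le\rho$ on $[-2,2]$, and $q$ is strictly increasing on $[2,\infty)$.

Fix $z\notin\mathbb R$ and $\delta>0$. Choose a polynomial $f=\sum_j f_jU_j$ with $|(q-z)f-1|\le\delta$ on $[-3-\lambda,3+\lambda]$, and let $y=\sum_jf_ju_j$. By Theorem 3(b), both $(q(X)-z)y$ and $(M/\Gamma-z)y$ are within $\delta+o_P(1)$ of $u$. Therefore
$$\big\|(M/\Gamma-z)^{-1}u-(q(X)-z)^{-1}u\big\|\le\frac{2\delta+o_P(1)}{|\operatorname{Im} z|}.$$
By Theorem 2, the spectral measure $\xi_n$ of $M/\Gamma$ at $u$ thus converges in probability to the image of $\nu_\lambda$ under $q$. This image consists of an atomless part on $[-\rho,\rho]$ and, if $\lambda>1$, an atom of mass $\varrho(\lambda)$ at $q(\lambda+1/\lambda)>\rho$.

Now combine Theorems 2 and 3(a) with Weyl's inequality. Whp, at most $K_0+1$ eigenvalues of $M/\Gamma$ exceed $\rho+\delta$ in modulus, while a positive fraction of them exceed $\rho-\delta$ in modulus. Hence whp
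$$\xi_n\{|x|>\rho+\delta\}\le\|\Pi_ku\|^2\le\xi_n\{|x|\ge\rho-\delta\}.$$
Letting $\delta\to0$ proves (a).

For (b), note that $d^{s-1}/\log n\gg\Gamma$. By Theorem 4, the two leading eigenvalues of $M/\Gamma$ diverge in modulus. Since $\xi_n$ converges to a probability measure, their total mass tends to zero. ∎

The failure in (b) is particular to weak signals. For strong signals two dimensions suffice, even in the sparse range where [2, (R3)] suggests failure. The next statement allows the weighted windows of that paper. Its short proof is in Appendix C.

**Proposition 6.** *Let $\lambda=\theta\sqrt d$ with $\theta\in(0,1)$ fixed, and assume (A1) and $d^T\le\eta n$. Replace the weights $1/T$ in (1) by any fixed nonnegative weights, the last of which is positive. Then $\Pi_2$ is within $o_P(1)$, in operator norm, of the projection onto $\mathrm{span}\{\mathbf 1,\sigma\}$.*

### 2.3 Previous Work

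Kojaku et al. [13] put forward the threshold $\lambda=1$ for this matrix. They argue that for long windows $\log Q$ may be replaced by $Q-\mathbf 1\mathbf 1^\top$, and they analyze that matrix through the normalized Laplacian. For fixed $T$ this replacement is not valid. The edges alone give $Q-\mathbf 1\mathbf 1^\top$ a root-mean-square eigenvalue of order at least $n/\sqrt d$, whereas $\Gamma=o(\sqrt n)$. Theorem 5 confirms their threshold through a different mechanism.

The closest rigorous results are those of Zhang and Tang [21], on exact recovery, and of Barot, Bhamidi and Dhara [2], on almost exact recovery. Both allow general block models. Both also take $\lambda\asymp\sqrt d$, and use windows that start at some $t_L\ge2$ with $d^{t_L}\gg n$. Davison, Morgan and Ward [5] and Harker and Bhaskara [10] study the training objective instead of the factorization. They too work far above the threshold, and [10] asks for tight guarantees. We know of no earlier proof for $T\geq2$ that reaches bounded $\lambda$.

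Walk sequences and the search for dominant overlap types come from [19], which builds on [7]. The matrices $W[F]$ below are known as graph matrices, and Lemma 2(a) is a planted version of a norm bound of Jones et al. [11]. The link between path sums and Chebyshev polynomials is classical; see [8]. Distance matrices of growing radius were shown to reach the threshold in [1, 18]. Polynomial expansions of entrywise nonlinearities appear in [4].

## 3 Signal Analysis

We first set up the moment bounds that are used throughout, and then prove Theorem 2.

### 3.1 Shapes and Overlaps

For a graph $G$ with $v(G)$ vertices and $e(G)$ edges, let $\chi(G)=v(G)-e(G)$, and define
$$\mu(G)=n^{v(G)}p^{e(G)}=n^{\chi(G)}d^{e(G)},\qquad \mu_*(G)=\min_{\emptyset\ne S\subseteq G}\mu(S),\qquad \omega(G)=\sqrt{\mu(G)/\mu_*(G)}.$$
A single vertex counts as a nonempty subgraph, so $\mu_*\le n$. We use two elementary facts:
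$$\mu(G\cup G')\,\mu(G\cap G')=\mu(G)\,\mu(G'),\tag{3}$$
$$\chi(G)-\chi(I)\le1-\mathrm{comp}(I)\qquad\text{for $G$ connected and } I\subseteq G.\tag{4}$$
Here $\mathrm{comp}$ counts components. The second fact holds because the cycle rank $\mathrm{comp}-\chi$ is monotone.

A *shape* is a graph $F$ with two ordered terminals, possibly equal, in which only terminals may be isolated. For $G\subseteq K_n$, let $W_G=\prod_{e\in G}W_e$. Define
$$W[F]_{xy}=\sum_\phi W_{\phi(F)},$$
where $\phi$ ranges over injections of the vertices of $F$ into $[n]$ that send the terminals to $x$ and $y$. Define $A_G$ and $A[F]$ in the same way. The shape $P_j$ is the path with $j$ edges and terminals at its ends.

Take subgraphs $G_1,\dots,G_m$ of $K_n$ with union $G$. Let $r$ be the number of edges that lie in exactly one of them. For $e=\{x,y\}$, we have $\mathbb E[W_e\mid\sigma]=p\lambda\sigma_x\sigma_y/\sqrt d$, and all higher conditional moments are at most $3p$ in modulus. So for any product $\psi$ of labels,
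$$\Big|\mathbb E\Big[\psi\prod_aW_{G_a}\Big]\Big|\le(3+\lambda)^{\sum_a e(G_a)}\,p^{e(G)}d^{-r/2}.\tag{5}$$
Up to this constant, all the families of one isomorphism type together contribute at most $\mu(G)d^{-r/2}$.

Twice the bound (5) also controls the covariance of two complementary subproducts. Subproducts on disjoint vertex sets are independent. If $\psi=1$ and $G$ has a leaf whose edge is covered only once, then the expectation vanishes, by averaging over the label of that leaf.

Call an index $a$ *linking* if some component of $G_a$ meets both an earlier and a later graph of the family.

**Lemma 1 (Overlap inequality).** *If every tree component of every $G_a$ meets another graph of the family, then*
$$\mu(G)\,d^{-r/2}\le\prod_a\mu(G_a)^{1/2}\prod_{a\ \mathrm{linking}}\mu_*(G_a)^{-1/2}.$$

*Proof.* Let $S_a$ and $S_a'$ be the intersections of $G_a$ with the union of the earlier graphs and of the later graphs, respectively. Building $G$ forward and backward gives
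$$\mu(G)=\prod_a\frac{\mu(G_a)}{\mu(S_a)}=\prod_a\frac{\mu(G_a)}{\mu(S_a')}.$$
Also $r=\sum_a\big(e(G_a)-e(S_a\cup S_a')\big)$. By (3),
$$\mu(G)^2d^{-r}=\prod_a\frac{\mu(G_a)}{\mu(S_a\cap S'_a)}\;n^{\chi(G_a)-\chi(S_a\cup S'_a)}.$$
Each component of $G_a$ either meets $S_a\cup S_a'$ or contains a cycle. By (4), the exponent of $n$ is therefore at most $0$.

If $a$ is not linking, then $S_a\cap S_a'=\emptyset$ and the factor is at most $\mu(G_a)$. If $S_a\cap S'_a\neq\emptyset$, the factor is at most $\mu(G_a)/\mu_*(G_a)$. If $a$ is linking and $S_a\cap S_a'=\emptyset$, then some component of $G_a$ contains two components of $S_a\cup S_a'$. The exponent is then at most $-1$, and we use $\mu_*\le n$. ∎

**Lemma 2.** *Let $F$ be a fixed shape.*

*(a) If its terminals lie in one component, then whp $\|W[F]\|\lesssim\omega(F)(\log n)^{v(F)}$.*

*(b) If $F$ is connected, then $\|W[F]u\|$ and $n^{-1/2}\|W[F]\|_F$ are $O_P(\sqrt{\mu(F)/n})$.*

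*Proof.* (a) Expand $\mathbb E\operatorname{tr}(W[F]W[F]^\top)^m$ over $2m$ copies of $F$, in which consecutive copies share a terminal. With $v=v(F)$, there are at most $(2mv)^{2mv}$ isomorphism types. A type that violates the hypothesis of Lemma 1 has a leaf edge covered once, so it contributes zero. In the other types, every index except the first and the last is linking. Thus
$$\mathbb E\|W[F]\|^{2m}\le C^m(2mv)^{2mv}\,n\,\omega(F)^{2m}.$$
Take $m=\lceil\log n\rceil$ and apply Markov's inequality.

(b) Both $\mathbb E\|W[F]\sigma\|^2$ and $\mathbb E\|W[F]\|_F^2$ are sums over two intersecting copies of $F$. Lemma 1 bounds them by $O(\mu(F))$. ∎

### 3.2 Paths as Chebyshev Polynomials

**Lemma 3.** *Let $\Delta_j=d^{-j/2}W[P_j]-U_j(X)$. For every fixed $j$, both $\|\Delta_ju\|$ and $n^{-1/2}\|\Delta_j\|_F$ are $o_P(1)$. For $j\le T$, also $\|\Delta_j\|=o_P(1)$.*

*Proof.* We use the following result [15, 20]. If a graph with independent edges has maximum expected degree $d'\gg\log^4n$, then whp $\|A-\mathbb EA\|\le(2+o(1))\sqrt{d'}$. Applied conditionally on $\sigma$, it gives
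$$X=X_0+\lambda uu^\top,\qquad\|X_0\|\le2+o_P(1).\tag{6}$$

For $j\geq1$, the entry $(W\cdot W[P_j])_{xy}$ sums over an edge $\{x,z_0\}$ followed by a path $z_0,\dots,z_j=y$. There are three possibilities.

- If $x$ is off the path, we obtain $W[P_{j+1}]$.
- If $x=z_i$ with $i\ge2$, we obtain a unicyclic shape with $j+1$ edges.
- If $x=z_1$, an edge is repeated, and we use the identity
$$W_e^2=(1-2p)W_e+p(1-p).\tag{7}$$
This gives $(n-j)p(1-p)W[P_{j-1}]$ and a tree with $j$ edges.

Consequently
$$W\cdot W[P_j]=W[P_{j+1}]+d(1+O(p))\,W[P_{j-1}]+\sum_FO(1)\,W[F].$$
Each of these shapes $F$ is connected, with $\mu(F)\le nd^j$ and $\omega(F)\le d^{j/2}$. Divide by $d^{(j+1)/2}$. By Lemma 2, the last sum becomes negligible in each of the three seminorms; for the operator norm we use $j<T$ and (A1). Left multiplication by $X$ increases each seminorm by a factor of at most $\|X\|$. Since $\Delta_0=\Delta_1=0$, induction finishes the proof. ∎

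*Proof of Theorem 2.* The first claims follow from (6) and interlacing. For $j\ge1$, the matrix $W[P_j]$ has zero diagonal, so $n^{-1}\operatorname{tr}U_j(X)\to0$. This characterizes the semicircle law.

Next, $\mathbb E[\sigma^\top W[P_j]\sigma]=(1+o(1))\,n\lambda^jd^{j/2}$. Only intersecting pairs of paths contribute to the variance, which is therefore $O(nd^j)$ by Lemma 1. Hence $u^\top U_j(X)u\to\lambda^j$.

It remains to check that $\int U_j\,d\nu_\lambda=\lambda^j$. For $\lambda<1$, this follows from $\sum_j\lambda^jU_j(x)=(1-\lambda x+\lambda^2)^{-1}$ and orthonormality under the semicircle law. For $\lambda=1$ it follows by continuity. For $\lambda>1$, the same expansion in $1/\lambda$ shows that the density contributes $\lambda^{-j-2}$, while the atom contributes $\lambda^j-\lambda^{-j-2}$. ∎

## 4 Noise Analysis

We will write $M$, up to a small error, as a combination of boundedly many matrices $W[F]$. We then compare their coefficients with the scales $\omega(F)$.

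### 4.1 Controlling Low-Rank Noise

When the terminals of $F$ are disconnected, $\|W[F]\|$ can be much larger than $\omega(F)$. The excess has bounded rank, and it is harmless on the vectors
$$u_j=\Big(I-\frac{\mathbf 1\mathbf 1^\top}{n}\Big)\,d^{-j/2}\,W[P_j]\,u .$$

**Lemma 4.** *For each fixed $j$, we have $\|u_j-U_j(X)u\|=o_P(1)$. Every fixed shape $F$ admits a decomposition $W[F]=L_F+E_F$ such that*

- *the rank of $L_F$ is bounded in terms of $F$;*
- *whp $\|E_F\|\lesssim\omega(F)(\log n)^{v(F)}$;*
- *$\|L_Fu_j\|=O_P(\omega(F))$ for each fixed $j$.*

The proof is in Appendix A.

### 4.2 Walk Sequences and Dominant Shapes

A *decorated walk* $w$ from $x$ to $y\ne x$ is a walk in $K_n$ of length at most $T$, together with a list of extra edges, each attached at a specified position of the walk. The extra edges will account for the degrees in (1). The size $|w|$ is the length plus the number of extra edges. The graph $\tau_w$ formed by all these edges is a connected shape with terminals $x,y$, and $e(\tau_w)\le|w|$.

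We call $w$ *tight* if $\tau_w$ is a tree with $|w|$ edges. This means that the walk is self-avoiding and that the extra edges lead to distinct new vertices.

Each decorated walk carries a *level* $t\in\{1,\dots,s+1\}$, where level $s+1$ is used only if $s<T$. We require the terminals to be at distance at least $t$ in $\tau_w$. Put $m_t=d^t$ for $t\le s$, and $m_{s+1}=n$. The *weight* of $w$ is $\mathrm{wt}(w)=m_td^{-|w|}$. For $I\subseteq\tau_w$, define
$$\gamma_w(I)=\mathrm{wt}(w)\frac{\mu(\tau_w)}{\mu(I)}=\frac{m_t}{d^{e(I)}}\cdot d^{e(\tau_w)-|w|}\,n^{\chi(\tau_w)-\chi(I)}\le\frac{m_t}{d^{e(I)}}\,n^{1-\mathrm{comp}(I)}.\tag{8}$$

**Lemma 5.** *If $I$ contains both terminals, then $\gamma_w(I)\le1$. Moreover $\gamma_w(I)\le\eta$, unless $w$ is tight and one of the following holds:*

- *$t\le s$, and $I$ is a path of length $t$ between the terminals;*
- *$t=s+1$, and $I$ consists of the two terminals alone.*

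*Proof.* If $I$ connects the terminals, then $e(I)\ge t$, so $\gamma_w(I)\le m_t/d^t$. Otherwise $\mathrm{comp}(I)\ge2$, so $\gamma_w(I)\le m_t/n$. By (2), these bounds are at most $\eta$, except that the first equals $1$ when $t\le s$ and the second equals $1$ when $t=s+1$.

In those two cases, any slack in (8) costs a factor of at least $d$. Equality requires $e(\tau_w)=|w|$, equality in (4), and the smallest possible values of $e(I)$ and $\mathrm{comp}(I)$. Then $I$ is as described. As $I$ is a forest, equality in (4) makes $\tau_w$ a tree. ∎

A *walk sequence* $\mathbf w=(w_1,\dots,w_m)$ is a nonempty list of decorated walks with common terminals. Its graph is $\tau=\bigcup_a\tau_a$, where $\tau_a=\tau_{w_a}$. Its weight is the product of the weights, and its level is the smallest of the levels. Summing $\mathrm{wt}(\mathbf w)A_\tau$ over the sequences of one isomorphism type gives the matrix $\mathrm{wt}(\mathbf w)A[\tau]$.

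For $G\subseteq\tau$, put $g(G)=\mathrm{wt}(\mathbf w)\mu(\tau)/\mu(G)$. Substituting $A_e=p+W_e$ yields
$$\mathrm{wt}(\mathbf w)\,A[\tau]=\sum_F\big(1+O(1/n)\big)\,g(F)\,W[F],\tag{9}$$
where $F$ ranges over the subgraphs of $\tau$ that are shapes with the same terminals. By (3), for *any* ordering of the walks,
$$g(G)=\prod_a\gamma_{w_a}\big(\tau_a\cap(G\cup\tau_1\cup\dots\cup\tau_{a-1})\big).\tag{10}$$
All factors after the first are at most $1$. The freedom to choose the ordering gives the classification we need.

**Lemma 6 (Dominant shapes).** *Let $\mathbf w$ have level $t$, and let $F$ be as in (9). Then $g(F)\le1$, and $g(S)\le m_t$ for every nonempty $S\subseteq\tau$. Furthermore:*

*(a) If $t\le s$, then $g(F)\omega(F)\le\sqrt\eta\;d^{s/2}$, unless $t=s$ and $F=P_s$.*

*(b) If $t=s+1$, then $g(F)\omega(F)\le\sqrt\eta\;n/d^{(s+1)/2}$, unless $F=P_{s+1}$ or $F$ has no edges.*

*Proof.* The bound $g(F)\le1$ follows from (10) and Lemma 5.

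For $g(S)$, let $w_*$ be a walk of level $t$. If its graph $\tau_*$ meets $S$, put it first; its factor is at most $m_t$. Otherwise, put first a walk $w_1$ that meets $S$, say of level $t_1$, and put $w_*$ second. The first factor is at most $m_{t_1}$. The second is $\gamma_{w_*}(\tau_*\cap\tau_1)$. This intersection either has at least $t_1$ edges or is disconnected, so the second factor is at most $m_t/m_{t_1}$. In both cases $g(S)\le m_t$.

Now choose $S\subseteq F$ with $\mu(S)=\mu_*(F)$. Then
$$g(F)^2\omega(F)^2=g(F)\,g(S).$$

(a) The claim follows at once if $t<s$ or $g(F)\le\eta$. Suppose that $t=s$ and $g(F)>\eta$. Any walk may be placed first in (10), so $\gamma_{w_a}(\tau_a\cap F)>\eta$ for all $a$. By Lemma 5, $F$ is a union of paths of length $s$ between the terminals. Assume that $F\neq P_s$. It suffices to show that $\mu(F)/\mu(S)\le\eta d^s$.

Build $F$ from $S$ by adding these paths, starting with a path $\pi$ that meets $S$. The first step multiplies $\mu$ by $d^s$ if $\pi\cap S$ is a single vertex, and by at most $d^{s-1}$ otherwise. A later path that is not yet present meets the current graph in at least two components, so it multiplies $\mu$ by at most $d^s/n\le\eta$. If $\pi\cap S$ is a single vertex, then $S\cup\pi$ contains only one path between the terminals, so such a later step does occur.

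(b) Since $g(S)\le n$, it suffices to show that $g(F)\le\eta\,n/d^{s+1}$. Put first a walk that contains an edge of $F$, and let $I=\tau_1\cap F$.

- If $I$ does not connect the terminals, the first factor is at most $1/d\le\eta\,n/d^{s+1}$.
- If $I$ connects them but is not $P_{s+1}$, the first factor is at most $n/d^{s+2}$.
- If $I=P_{s+1}\ne F$, the first factor is at most $n/d^{s+1}$. Another walk then contains an edge of $F$, and its factor is at most $\eta$ by Lemma 5. ∎

### 4.3 Polynomial Proxy for the Logarithm

For $x\ne y$, let $N^{(t)}_{xy}$ count the paths of length $t$ from $x$ to $y$ in the graph. For each level $t$, define
$$R^{(t)}_{xy}=m_t\sum_{l=1}^T\ \sum_{x=x_0,\dots,x_l=y}d^{-l}\prod_{i=1}^lA_{x_{i-1}x_i}\prod_{i=0}^l\frac d{d_{x_i}},\qquad \ell_t=\log\frac{\mathrm{vol}}{bTd\,m_t}.$$
Then $Q_{xy}/b=e^{\ell_t}R^{(t)}_{xy}$. The following entrywise estimates are proved in Appendix B.

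**Lemma 7.** *There is $K_1=K_1(T,\epsilon)$ such that whp the following hold for all $x\ne y$.*

*(a) $|d_x/d-1|\le d^{-1/3}$, and $N^{(t)}_{xy}\le K_1$ for $t\le s$.*

*(b) If $\mathrm{dist}(x,y)=t\le s$, then $|R^{(t)}_{xy}-N^{(t)}_{xy}|\le\eta^{1/4}$.*

*(c) If $s<T$ and $\mathrm{dist}(x,y)>s$, then $|R^{(s+1)}_{xy}-(T-s)|\le\eta^{1/4}$.*

On this event $\ell_t=\log(n/m_t)+O(1)$. At distance $t\le s$ we have $Q_{xy}>b$, so $M_{xy}=\ell_t+\log R^{(t)}_{xy}$. At larger distances, the same formula holds with $t=s+1$ in Case II. In Case I those entries vanish: either $s=T$ and $Q_{xy}=0$, or $M=M^+$ and $Q_{xy}=(T-s)/T+o(1)<b$.

Let $\mathrm{Inv}$ and $\mathrm{Log}$ be the Taylor polynomials of $1/z$ and $\log z$ at $z=1$, of degree $\lceil4T/\epsilon\rceil$. Their errors are $O(d^{-T})$ when $|z-1|\lesssim\eta^{1/4}$.

Define $\hat R^{(t)}$ from $R^{(t)}$ as follows. Replace each $d/d_{x_i}$ by $\mathrm{Inv}(d_{x_i}/d)$. Expand the powers of $d_{x_i}/d=d^{-1}\sum_zA_{x_iz}$ into decorated walks. Then delete the walks whose terminals are at distance less than $t$ in $\tau_w$. The deleted terms vanish when $\mathrm{dist}(x,y)\ge t$. Both $\hat R^{(t)}$ and, for $t\le s$, $N^{(t)}$ are now sums of $\mathrm{wt}(w)A_{\tau_w}$ over walks of level $t$, with fixed coefficients that depend only on the type.

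By interpolation, choose fixed polynomials $\iota(N)$ and $\Phi(N,R)$ that vanish at $N=0$ and satisfy
$$\iota(N)=1,\qquad\Phi(N,R)=\log N+\mathrm{Log}(R/N)\qquad\text{for }N=1,\dots,K_1.$$
Let $J_t=\prod_{t'<t}\big(1-\iota(N^{(t')})\big)$. On the event of Lemma 7, this is the indicator of distance at least $t$. With all operations entrywise, let $\hat M$ have zero diagonal and off-diagonal entries
$$\hat M=\sum_{t=1}^sJ_t\Big[\ell_t\,\iota(N^{(t)})+\Phi(N^{(t)},\hat R^{(t)})\Big]+J_{s+1}\Big[\ell_{s+1}+\log(T-s)+\mathrm{Log}\frac{\hat R^{(s+1)}}{T-s}\Big].\tag{11}$$
The last term is included only in Case II.

On the event of Lemma 7, the off-diagonal entries of $M-\hat M$ are $O(d^{-T})$. Each row has $O(d^T)$ nonzero entries; in Case II this holds because $n\le d^T$. The diagonal entries are $O(\log n)$. Hence whp
$$\|M-\hat M\|=O(\log n).\tag{12}$$

Multiply out (11). Apart from a bounded constant term, $\hat M$ is a combination of matrices $\mathrm{wt}(\mathbf w)A[\tau]$. The number and the sizes of the types are bounded in terms of $T$ and $\epsilon$. The coefficients are $O(\log n)$, and those from the last term of (11) are $O(1)$. We fix $C_0$ so large that $\sqrt\eta\,(\log n)^{v(\tau)+2}\to0$ for all these types.

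By (9) and Lemma 6,
$$\hat M=c_0(\mathbf 1\mathbf 1^\top-I)+c_sW[P_s]+c_{s+1}W[P_{s+1}]+\sum_Fc_FW[F],\qquad|c_F|\,\omega(F)\lesssim\sqrt\eta\,\Gamma\log n.\tag{13}$$
Here $c_s$ collects the exceptional terms of Lemma 6(a). The coefficients $c_0=O(1)$ and $c_{s+1}$ collect the constant term and the exceptional terms of Lemma 6(b). They vanish in Case I.

### 4.4 Leading Order Coefficients

For $i,j\in\{0,1\}$, let $F_{ij}$ be the shape with two components, consisting of $i$ edges at the first terminal and $j$ edges at the second.

**Lemma 8.** *On the event of Lemma 7, the following hold.*

*(a) $c_s=\ell_s+O(1)$.*

*(b) In Case II, $c_{s+1}=(1+O(\eta))\,n/\big((T-s)d^{s+1}\big)$.*

*(c) In Case I with $s\ge3$, the total coefficient of $W[F_{ij}]$ in $\hat M$ is*
$$\frac{nd^s}{\mu(F_{ij})}\big(\ell_s-i-j+O(\eta\log n)\big).$$

*Proof.* We use $g(F)=g(\emptyset)/\mu(F)$ throughout.

Consider first the sequences that come from $\ell_s\iota(N^{(s)})+\Phi(N^{(s)},\hat R^{(s)})$. Every monomial contains a factor $N^{(s)}$. Put its path $\pi$ first in (10), where it contributes $nd^s$ to $g(\emptyset)$. By Lemma 5 and induction along the sequence, there are two possibilities. Either $g(\emptyset)\le\eta\,nd^s$, or every walk follows $\pi$ and all extra edges lead to distinct new vertices.

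In the second case $g(\emptyset)=nd^s$, and $\tau$ is the path $\pi$ with some number $\kappa_h$ of leaves at its $h$th vertex. By construction, the total coefficient of the types with a given $(\kappa_0,\dots,\kappa_s)$ is the coefficient of $\prod_h z_h^{\kappa_h}$ in
$$\Psi(z)=\ell_s+\mathrm{Log}\Big(\prod_{h=0}^s\mathrm{Inv}(z_h)\Big)=\ell_s-\sum_{h=0}^s\log z_h+O(\|z-\mathbf 1\|^3).$$

Each such tree contains $P_s$ once, with $g(P_s)=1$. These trees therefore contribute $\Psi(\mathbf 1)+o(1)=\ell_s+o(1)$ to $c_s$. The sequences of the first kind contribute $O(\eta\log n)$, and those from the last term of (11) contribute $O(1)$. This proves (a).

For $s\ge3$, the same tree contains $(1+\kappa_0)^i(1+\kappa_s)^j$ copies of $F_{ij}$. Summing over the trees gives
$$(1+z_0\partial_{z_0})^i(1+z_s\partial_{z_s})^j\,\Psi\,\big|_{z=\mathbf 1}=\ell_s-i-j.$$
All remaining sequences in Case I have $g(\emptyset)\le\eta\,nd^s$. For those of level below $s$, this is Lemma 6 with $S$ a single vertex. This proves (c).

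For (b), consider the sequences in $(\hat R^{(s+1)})^m$. The first factor of $g(\emptyset)$ is $n^2$ for a tight walk, and at most $n^2/d$ otherwise. By Lemma 5, either $g(\emptyset)\le\eta n^2$, or all the walks are tight and meet only at the terminals. In the second case $g(\emptyset)=n^2$, and each walk of length $s+1$ gives one copy of $P_{s+1}$, with $g(P_{s+1})=n/d^{s+1}$.

A tight walk has one of $T-s$ lengths. For each length, the coefficients of its decorations sum to $1$, because $\mathrm{Inv}(1)=1$. So $(\hat R^{(s+1)})^m$ contributes
$$\big(m(T-s)^{m-1}+O(\eta)\big)\,n/d^{s+1}.$$
The leading term is the derivative of $R^m$ at $R=T-s$. The derivative of $\mathrm{Log}(R/(T-s))$ at that point is $1/(T-s)$, which proves (b). ∎

### 4.5 Proof of Theorem 3

By Lemmas 3 and 8,
$$\big\|c_sW[P_s]+c_{s+1}W[P_{s+1}]-H\big\|=o_P(\Gamma).$$
Apply Lemma 4 to the remaining shapes in (13), and use (12). This gives
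$$M-H=c_0\mathbf 1\mathbf 1^\top+\sum_Fc_FL_F+E,\qquad\|E\|=o_P(\Gamma).$$
The first two terms have rank bounded in terms of $T$ and $\epsilon$, which proves (a). Part (b) follows because $\|u_j\|=O_P(1)$, $\mathbf 1^\top u_j=0$ and $\|c_FL_Fu_j\|=O_P(\sqrt\eta\,\Gamma\log n)$. ∎

### 4.6 Proof of Theorem 4

We test $M$ on the constant vector $y_0=\mathbf 1$ and on the centered degrees $y_1=W\mathbf 1$. Fix $i,j\in\{0,1\}$, a type $\mathbf w$, and a shape $F$ in (9). We claim that
$$g(F)\,y_i^\top W[F]y_j=g(F)\mu(F)\,1\{F=F_{ij}\}+O_P(\sqrt\eta\,nd^s).\tag{14}$$
The left side sums over copies of $F$ with $i$ test edges attached at the first terminal and $j$ at the second. By Lemma 6, $g(F)\mu(F)=g(\emptyset)\le nd^s$. Recall also that $d^3\le n$.

*Mean.* Let $G$ be the union of $F$ and the test edges. By (5), a type contributes $O(g(F)\mu(G)d^{-r/2})$. It contributes zero if a test edge ends at a new leaf. If this does not happen and $G\ne F$, then $\mu(G)/\mu(F)\le d^2/n\le1/d$.

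So up to an error $O(nd^{s-1/2})$, only the types with $G=F$ and $r=0$ remain. In these, $F$ is the union of the test edges and the terminals. If it connects the terminals, then $g(F)\mu(F)\le nd^2$, which is negligible. Otherwise $F=F_{ij}$. This gives the main term, since $\mathbb E[W_e^2\mid\sigma]=p(1+O(\sqrt\eta))$.

*Variance.* Only intersecting pairs of configurations contribute. Build their union $G$ from the two copies $F,F'$ by adding at most four test edges. A new edge multiplies $\mu$ by $d$ if it brings a new vertex, and by $d/n$ otherwise. Each new edge either counts toward $r$ or uses up two test edges. Hence
$$\mu(G)d^{-r/2}\le d^2\mu(F\cup F').$$
If $S=F\cap F'$ is nonempty, then $g(F)^2\mu(F\cup F')=g(\emptyset)g(S)\le nd^{2s}$. If it is empty, then some new edge brings no new vertex, which gains a factor $1/n$, and $g(\emptyset)^2/n\le nd^{2s}$. The variance is therefore $O(nd^{2s+2})=O((nd^s)^2/d)$. This proves (14).

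Whp $\|y_1\|^2\le n\|W\|^2\lesssim nd$. Summing (14), and using Lemma 8(c) and (12), we obtain
$$y_i^\top My_j=nd^s\big(\ell_s-i-j+o_P(1/\log n)\big).$$
The Rayleigh quotient of $y_0$ gives the positive eigenvalue. For $y=(1-1/\ell_s)y_0-y_1$, we have $\|y\|^2\lesssim nd$ and
$$\frac{y^\top My}{nd^s}=\ell_s-2-\frac{(\ell_s-1)^2}{\ell_s}+o_P\Big(\frac1{\log n}\Big)=-\frac{1+o_P(1)}{\ell_s}.$$
Since $\ell_s\asymp\log n$, this gives the negative eigenvalue. ∎

## 5 Conclusion

Under (A1)–(A2), the DeepWalk factorization reaches the Kesten–Stigum threshold for every fixed window. Among all walk sequences, the logarithm selects the self-avoiding paths of one or two lengths. It also turns degree fluctuations into eigenvalues that can be far larger than the signal. For this reason, the embedding dimension should not simply be set equal to the number of communities.

Our results concern two symmetric communities and the factorized matrix. They say nothing about stochastic gradient training, bounded degrees, or the ranges excluded by (A2). When $d^t\asymp n$ for some $2\le t\le T$, the gain in Lemma 6(a) disappears, and unions of several disjoint paths are as large as a single path. We expect this extra noise to push the threshold above $1$, but we have not proved it.

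## A Proof of Lemma 4

**Rooted sums.** Let $F'$ be a graph with one root and no other isolated vertex. Let $f_{F'}(x)$ be the sum of $W_{\phi(F')}$ over the injections that send the root to $x$. Expand $\mathbb E\|f_{F'}\|^2$ over two copies of $F'$. The types that violate the hypothesis of Lemma 1 contribute zero, so
$$\|f_{F'}\|=O_P\big(\sqrt{\mu(F')}\big).\tag{15}$$

Suppose now that $F'$ is connected, and let $Z=f_{F'}^\top W[P_j]\sigma$. Then $\mathbb EZ^2$ sums over two configurations, each made of a copy of $F'$ and a copy of $P_j$ that share a vertex. If the configurations are disjoint, the expectation factorizes, and each factor vanishes by the symmetry $\sigma\mapsto-\sigma$.

Otherwise, a member of the first configuration meets a member of the second. Order the four graphs so that these two are in the middle, each next to its partner. Both are then linking. Since $\mu_*(P_j)=n\ge\mu_*(F')$, Lemma 1 gives $\mathbb EZ^2\lesssim nd^j\omega(F')^2$. With $\tilde u_j=d^{-j/2}W[P_j]u$, this says that
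$$f_{F'}^\top\tilde u_j=O_P(\omega(F')).$$
Taking $F'$ to be a single vertex gives $\mathbf 1^\top\tilde u_j=O_P(1)$, so $\|u_j-\tilde u_j\|=O_P(n^{-1/2})$. The first claim now follows from Lemma 3. Using (15) and $\mu_*\le n$, we also get
$$f_{F'}^\top u_j=O_P(\omega(F')).\tag{16}$$

**The decomposition.** We use induction on $v(F)$. If the terminals lie in one component, take $L_F=0$ and apply Lemma 2(a). Otherwise write $F=F_1\sqcup F_2$, where $F_2$ is the component of the second terminal. Root each part at its terminal. By (15) and (16),
$$\|f_{F_1}f_{F_2}^\top u_j\|=O_P\big(\sqrt{\mu(F_1)}\,\omega(F_2)\big)=O_P(\omega(F)).$$

The difference $f_{F_1}f_{F_2}^\top-W[F]$ sums over the ways in which copies of $F_1$ and $F_2$ can overlap. Fix one, with union $G$ and intersection $I\ne\emptyset$. Apply (7) to the edges of $I$, and sum out the isolated nonterminal vertices. This produces terms $a_{\tilde F}W[\tilde F]$, where $\tilde F\subseteq G$ is a shape with
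$$\tilde F\cup I=G,\qquad v(\tilde F)<v(F),\qquad |a_{\tilde F}|\le\mu(G)/\mu(\tilde F).$$

Let $\tilde I=I\cap\tilde F$, and let $\tilde S\subseteq\tilde F$ attain $\mu_*(\tilde F)$. By (3), we have $\mu(G)/\mu(\tilde F)=\mu(I)/\mu(\tilde I)$ and $\mu(G)=\mu(F)/\mu(I)$. Therefore
$$a_{\tilde F}^2\,\omega(\tilde F)^2\le\frac{\mu(G)}{\mu(\tilde F)}\cdot\frac{\mu(G)}{\mu(\tilde S)}=\frac{\mu(F)}{\mu(\tilde I)\,\mu(\tilde S)}.$$
The denominator equals $\mu(S)$ for the nonempty subgraph
$$S=\big((\tilde S\cap F_1)\cup\tilde I\big)\sqcup(\tilde S\cap F_2)\subseteq F_1\sqcup F_2.$$
Hence $|a_{\tilde F}|\,\omega(\tilde F)\le\omega(F)$. The induction closes with
$$L_F=f_{F_1}f_{F_2}^\top-\sum a_{\tilde F}L_{\tilde F},\qquad E_F=-\sum a_{\tilde F}E_{\tilde F}.\qquad∎$$

## B Proof of Lemma 7

We condition on $\sigma$.

(a) The degree bound is Chernoff's inequality. For the paths, the expected number of $j$-tuples of distinct, internally disjoint paths of length at most $s$ with common endpoints is at most $n^2(Cd^s/n)^j$. This is $o(1)$ for some $j=j(T,\epsilon)$.

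Suppose that no such tuple exists, and let $2\le t\le s$. Take a maximal internally disjoint family of paths of length $t$ from $x$ to $y$. It has fewer than $js$ interior vertices, and every path of length $t$ from $x$ to $y$ passes through one of them. Splitting at that vertex bounds $N^{(t)}_{xy}$ by induction on $t$.

(b), (c) We use the Kim–Vu inequality [12]. Let $Y$ be a multilinear polynomial of degree at most $T$, with nonnegative coefficients, in at most $n^2$ independent indicators. Let $\mathcal E$ and $\mathcal E'$ be the largest expected partial derivatives of order at least $0$ and at least $1$, respectively. Then, with probability $1-O(n^{-3})$,
$$|Y-\mathbb EY|\lesssim\sqrt{\mathcal E\mathcal E'}\,(\log n)^T.$$

By (a), dropping the factors $d/d_{x_i}$ changes $R^{(t)}_{xy}$ by a factor $1+O(d^{-1/3})$. If $\mathrm{dist}(x,y)\ge t$, what remains is $\sum_w\mathrm{wt}(w)A_{\tau_w}$, summed over the undecorated walks of level $t$. For one type of walk, the expected derivative with respect to a given edge set is $O(\max_I\gamma_w(I))$. Here $I$ ranges over the subgraphs of $\tau_w$ that consist of the terminals and a copy of that edge set.

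For $t\le s$, the walks of length $t$ give $N^{(t)}_{xy}$. For the longer walks, Lemma 5 gives $\mathcal E\lesssim\eta$. Their sum is thus $O(\eta\log^Tn)$, which proves (b).

For $t=s+1$, Lemma 5 gives $\mathcal E\lesssim1$ and $\mathcal E'\lesssim\eta$. The paths of each length $s+1,\dots,T$ contribute $1+O(d^{-1/2})$ to the mean, and all other walks contribute $O(\eta)$. The sum is thus $T-s+O(\sqrt\eta\log^Tn)$, which proves (c). ∎

## C Proof of Proposition 6

Whp the two communities have sizes $(1/2+o(1))n$, and all degrees are $(1+o(1))d$. The bound $N^{(T)}\le K_1$ still holds, since its proof only uses that the edge probabilities are at most $2p$.

Put $\ell=\log(n/d^T)\asymp\log n$. The entries of $M$ are $\ell+O(1)$ at distance $T$, are $O(\log n)$ at smaller distances, and vanish at larger ones. Let $B$ be the indicator matrix of distance $T$. Bounding row sums gives $\|M/\ell-B\|=o(d^T)$.

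Expose the graph by breadth-first search from a vertex. Suppose that each sphere of radius $t'<t\le T$ has size $(1+o(1))d^{t'}$. The size of the sphere of radius $t$ is then a sum of independent indicators. Its mean is $(1+o(1))d^t$, because $d^t=o(n)$. By Chernoff's inequality and a union bound, whp all spheres of radius $T$ have size $(1+o(1))d^T$.

The symmetric matrix $A^T-B$, where $A^T$ is the $T$th power, is therefore nonnegative with row sums $o(d^T)$. So its norm is $o(d^T)$. Finally, the norm bound used for (6) gives $A/d=\mathbf 1\mathbf 1^\top/n+\theta uu^\top+o_P(1)$ in operator norm, and $\mathbf 1^\top u/\sqrt n=o_P(1)$. Hence
$$\Big\|\frac{M}{\ell d^T}-\frac{\mathbf 1\mathbf 1^\top}n-\theta^Tuu^\top\Big\|=o_P(1).$$
The Davis–Kahan theorem completes the proof. ∎
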